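\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bPi}{\mathbf{\Pi}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{Divide-and-conquer preconditioners for weak-constraint 4D-Var}
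\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weak-constraint four-dimensional variational data assimilation estimates a trajectory of $N$ time steps from observations and an imperfect model. Its main cost is a large linear system in each Gauss--Newton step. We construct a randomized preconditioner for this system by merging subwindows in pairs and deflating at each merge. The linearized models and observation operators are arbitrary, and the covariances need only be positive definite. We assume exact arithmetic and the ability to solve single-time (3D-Var) problems. With high probability, the spectrum of the preconditioned Hessian lies in $[1,2]$. One application takes two tangent linear and two adjoint integrations, which are sequential in time. Up to logarithmic factors, and on average over a random subdivision of the window, the construction takes $N+\sum_ik_i$ model steps. Here $k_i$ counts the coupling values between past and future at time $i$ that exceed a threshold of order $1/\log N$. The $k_i$ need not be known, and no condition number or stability constant appears in the bound. We prove that this cost is optimal up to logarithmic factors, in the worst case over problems with given bounds on the $k_i$, among all algorithms that access the model through matrix-vector products.
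\end{abstract}

\begin{keyword}
4D-Var \sep data assimilation \sep preconditioning \sep deflation \sep matrix-vector complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}
The purpose of data assimilation is to reconstruct the states $x_0,\ldots,x_N\in\R^s$ of a dynamical system from a background state $x_b$, observations $y_i\in\R^p$, and forecast models $\mathcal{M}_i$. Weak-constraint four-dimensional variational assimilation (4D-Var) allows for errors in all three, with covariances $B$, $R_i$ and $Q_i$. If $\mathcal{H}_i$ denotes the observation operator, the estimate minimizes
\[
J(x)=\|x_0-x_b\|^2_{B^{-1}}+\sum_{i=0}^N\|y_i-\mathcal{H}_i(x_i)\|^2_{R_i^{-1}}+\sum_{i=1}^N\|x_i-\mathcal{M}_i(x_{i-1})\|^2_{Q_i^{-1}}.
\]
The incremental approach~\cite{Courtier} replaces $J$ by a sequence of quadratic functions, each of which is minimized by a Krylov method. In large applications the linearized models $M_i$ are available only through tangent linear and adjoint codes, and calls to these codes dominate the cost. Direct smoothers, including time-parallel ones~\cite{Sarkka}, are then out of reach: forming the $M_i$ takes $Ns$ calls, and the elimination takes $\mathcal{O}(Ns^3)$ operations.

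Two families of preconditioners have received most attention. The first approximates the block bidiagonal model operator by one that can be inverted in parallel; see, e.g., \cite{FisherGurol,Gratton,FreitagGreen,TabeartPearson,fdvar}. The observation term is often left out, and then even the exact model operator can be a poor preconditioner~\cite{DauzState}. Palitta and Tabeart~\cite{PalittaTabeart} freeze the model in time, invert it through a Stein equation, and restore the observation term with the Woodbury formula. For time-invariant problems they observe outer iteration counts independent of $N$. Their method needs a moderate $s$ and time-invariant covariances and observation operators. It also contains an inner linear system whose iteration count grows with $N$, and for which they leave the design of a preconditioner open.

The second family corrects the Hessian by a matrix of low rank, as in limited memory preconditioners (LMP) and their randomized versions~\cite{Tshimanga,DauzForcing,Frangella,DauzEDA}. These need no time invariance. However, each vector costs an integration over the whole window, and new model errors enter at every step. The rank may thus have to grow linearly with $N$, and the cost quadratically; see section~\ref{sec:examples}.

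In this work we show that the cost of the linearized problem is governed by the number of directions that connect past and future at one instant. To each time $i$ we attach \emph{coupling values} $\sigma^{(i)}_1\ge\sigma^{(i)}_2\ge\cdots$. They measure how much the observations from time $i$ on would improve the Kalman filter estimate of $x_{i-1}$. Let $k_i$ be the number of them above a threshold of order $1/\log N$, and let $K=\sum_{i=1}^N(1+k_i)$. We prove the following.
\begin{itemize}
\item For every linearized problem with positive definite covariances, a randomized algorithm builds a preconditioner that gives condition number at most $2$ with high probability. On average over a random shift, this takes $K$ model steps up to logarithmic factors in $N$, $s$, $p$ and the failure probability. An application takes $4N$ model steps (Theorem~\ref{th:main}). The same construction preconditions the observation-space matrix that appears in the inner system of~\cite{PalittaTabeart}.
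\item For any prescribed bounds $k_i\le\bar k_i$, with $2\le\bar k_i\le s=p$, every randomized matrix-free algorithm needs $\frac16\sum_i(1+\bar k_i)$ model steps in the worst case to minimize the quadratic cost within a constant factor (Theorem~\ref{th:lower}).
\item The threshold cannot be raised to a large constant. For every $m\ge2$ there is a class of problems whose coupling values are bounded in terms of $m$ alone and which requires $\Omega(N^m)$ model steps (Theorem~\ref{th:threshold}).
\end{itemize}
The models may be time-dependent and unstable, and the observation network is arbitrary. For instance, suppose that the model has $k_*$ unstable or neutral directions and a uniformly contracting invariant complement, and that the total model error variance and the scaled observation operators are bounded. Then $k_i\le k_*+\mathcal{O}(\log^2N)$, whatever the value of $s$ (Proposition~\ref{prop:k}).

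Some restrictions should be kept in mind. The analysis is in exact arithmetic, and we assume that single-time analysis problems, which do not involve the model, can be solved. The construction is parallel over vectors and subwindows, but each integration is sequential in time. If the $k_i$ are comparable to $s$, nothing is gained over a direct method. The constants are not optimized, and we report no numerical experiments.

Several ingredients come from earlier work. The coupling values are finite-horizon, time-varying counterparts of the LQG characteristic values of Jonckheere and Silverman~\cite{JS}, whose link with robust feedback was found by Glover and McFarlane~\cite{GM}. We use the randomized subspace iteration of~\cite{HMT}. Recursive bisection with low-rank corrections is an established way to precondition symmetric matrices~\cite{LiSaad,XiaXin}, and so are multilevel spectral coarse spaces~\cite{AlDaas}. Hierarchical approximations can also be computed from matrix-vector products, with errors measured in the Frobenius norm~\cite{Chen}. The closest method is that of Xia and Xin~\cite{XiaXin}, which compresses scaled off-diagonal blocks. In 4D-Var those blocks can have $s/2$ singular values close to one even when all $k_i$ vanish (section~\ref{sec:examples}). What is different here is that the recursion acts on a right inverse of the constraint matrix. Its errors are automatically relative to the analysis covariance, and this removes the conditioning from the bounds. Finally, low effective dimension also underlies accuracy results for ensemble Kalman filters~\cite{MajdaTong,Cheng}, which concern the filtering error under structural assumptions on the system.

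The paper is organized as follows. Section~\ref{sec:systems} recalls the linear systems and reduces their preconditioning to the choice of a right inverse. Section~\ref{sec:new} presents the new operator and the main theorem. Section~\ref{sec:coupling} bounds the $k_i$ in several settings, section~\ref{sec:lower} contains the lower bounds, and section~\ref{sec:conclusions} concludes. The longer proofs are in Appendix A.

Bold capital letters denote matrices that act on several time steps. We write $\|\cdot\|$ for the Euclidean and spectral norms, $A^+$ for the pseudoinverse, $\otimes$ for the Kronecker product, and $\preceq$ for the Loewner order. The spectrum of $A$ is $\lambda(A)$. Eigenvalues $\lambda_j(A)$ and singular values $\sigma_j(A)$ are in decreasing order and are padded with zeros. SPD means symmetric positive definite. Throughout, $N,s,p\ge1$ and
\begin{equation}\label{eq:params}
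n=(N+1)(s+p),\qquad \ell=\lceil\log_2N\rceil+1,\qquad \theta=\frac1{9\ell}.
\end{equation}

\section{Linear system formulations}\label{sec:systems}
Let $M_i\in\R^{s\times s}$ and $H_i\in\R^{p\times s}$ be arbitrary, and let $Q_0:=B$, $Q_i$ and $R_i$ be SPD. Missing observations are represented by zero rows of $H_i$. Set $\bD=\diag(Q_0,\ldots,Q_N)$, $\bR=\diag(R_0,\ldots,R_N)$ and $\bH=\diag(H_0,\ldots,H_N)$. Let $\bL$ be block lower bidiagonal, with identity blocks on the diagonal and $-M_1,\ldots,-M_N$ below it. Each Gauss--Newton step minimizes
\[
\delta J(\delta x)=\|\bD^{-1/2}(\bL\delta x-b)\|^2+\|\bR^{-1/2}(d-\bH\delta x)\|^2
\]
for given vectors $b$ and $d$. We denote the minimum by $\delta J_{\min}$. The minimizer solves the SPD system
\begin{equation}\label{eq:spd}
\bS\,\delta x=\bL^T\bD^{-1}b+\bH^T\bR^{-1}d,\qquad \bS=\bL^T\bD^{-1}\bL+\bH^T\bR^{-1}\bH .
\end{equation}
It can also be obtained from a system with the saddle point matrix $\mathcal{A}$ or with the observation-space matrix $\bC$, where
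\[
\mathcal{A}=\begin{pmatrix}\bD&0&\bL\\0&\bR&\bH\\\bL^T&\bH^T&0\end{pmatrix},\qquad
\bC=I+\bG\bG^T,\qquad \bG=\bR^{-1/2}\bH\bL^{-1}\bD^{1/2}.
\]
When the full observation term is retained, the inner matrix of~\cite{PalittaTabeart} is orthogonally similar to the matrix $\bC$ of their frozen model.

We work with the scaled errors $\omega=\bD^{-1/2}(\bL\delta x-b)$ and $\nu=\bR^{-1/2}(d-\bH\delta x)$. We collect them by time in $u=(u_0,\ldots,u_N)\in\R^n$, with $u_i=(\omega_i,\nu_i)$, and define
\[
\bA u=\bG\omega+\nu,\qquad \bPsi u=\bL^{-1}\bD^{1/2}\omega,\qquad f=\bR^{-1/2}(d-\bH\bL^{-1}b).
\]
The map $u\mapsto\delta x=\bL^{-1}b+\bPsi u$ is a bijection from the solutions of $\bA u=f$ to the increments, and $\delta J(\delta x)=\|u\|^2$. Note that $\bA\bA^T=\bC$, so $\delta J_{\min}=f^T\bC^{-1}f$.

The kernel of $\bA$ is the range of the map $\mathbf{T}\colon z\mapsto(\omega,\nu)=(\bD^{-1/2}\bL z,-\bR^{-1/2}\bH z)$, which satisfies $\mathbf{T}^T\mathbf{T}=\bS$ and $\bPsi\mathbf{T}=I$. The orthogonal projector onto $\ker\bA$ is therefore $\bPi=\mathbf{T}\bS^{-1}\mathbf{T}^T$, and
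\begin{equation}\label{eq:Sinv}
\bS^{-1}=\bPsi\bPi\bPsi^T.
\end{equation}

\subsection{Measuring the cost}
A \emph{model product} is the product of one vector with one of the matrices $M_i$ or $M_i^T$. An integration over the window takes $N$ model products. A \emph{local operation} is a product with $H_i$, $H_i^T$, $Q_i^{\pm1/2}$ or $R_i^{\pm1/2}$, or a solve with $R_i+H_iQ_iH_i^T$. The latter is a 3D-Var problem with background covariance $Q_i$. Our algorithms use $\mathcal{O}(1)$ local operations per model product, so we count model products only. In the lower bounds, everything except model products is free.

\subsection{Preconditioning operators}
A right inverse $\bF$ of $\bA$ is a linear rule that explains any data $f$ by some errors $u=\bF f$. With $\bE=I-\bF\bA$, it defines the preconditioners
\begin{equation}\label{eq:prec}
\widehat\bS^{-1}=\bPsi\bE\bE^T\bPsi^T,\qquad \widehat\bC^{-1}=\bF^T\bF.
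\end{equation}
In statistical terms, $\widehat\bS^{-1}$ is the error covariance of the suboptimal smoother $\bF$. The following elementary facts about oblique projectors show that only $\|\bE\|$ matters, and that it can be reduced by deflation.

\begin{proposition}\label{prop:right}
Let $A\neq0$ have full row rank and a nontrivial kernel, and let $\Pi$ be the orthogonal projector onto $\ker A$. Let $AF=I$ and $E=I-FA$. Then $E=\Pi E$, $\|E\|=\|FA\|$, and
\[
\Pi\preceq EE^T\preceq\|E\|^2\,\Pi,\qquad (AA^T)^{-1}\preceq F^TF\preceq\|E\|^2(AA^T)^{-1}.
\]
If $Z$ has orthonormal columns in $\ker A$, then $F'=(I-ZZ^T)F$ is a right inverse of $A$, and
\begin{equation}\label{eq:deflate}
\|I-F'A\|\le\max\{1,\|(I-ZZ^T)E\|\}.
\end{equation}
\end{proposition}
\begin{proof}
Put $X=\Pi FA$, so that $X=\Pi X(I-\Pi)$. Since $(I-\Pi)FA=A^+AFA=I-\Pi$, we have $FA=(I-\Pi)+X$ and $E=\Pi-X$. Hence
\[
EE^T=\Pi+XX^T,\qquad (FA)^T(FA)=(I-\Pi)+X^TX,
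\]
and $\|E\|^2=1+\|X\|^2=\|FA\|^2$. The first pair of inequalities follows. The second follows because $I-\Pi=A^T(AA^T)^{-1}A$ and $A$ is onto.

Next, $AZ=0$ gives $AF'=I$. Passing from $F$ to $F'$ replaces $X$ by $(I-ZZ^T)X$. Thus $E'=I-F'A$ satisfies $E'E'^T=ZZ^T+(I-ZZ^T)EE^T(I-ZZ^T)$, which gives~\eqref{eq:deflate}.
\end{proof}

Together with~\eqref{eq:Sinv}, this shows that every right inverse $\bF$ of $\bA$ satisfies
\begin{equation}\label{eq:spectra}
\lambda(\widehat\bS^{-1}\bS)\subset[1,\|\bE\|^2],\qquad \lambda(\widehat\bC^{-1}\bC)\subset[1,\|\bE\|^2].
\end{equation}

\section{A new preconditioning operator}\label{sec:new}
We now build a right inverse with $\|\bE\|^2\le2$, starting from single times and merging adjacent subwindows.

\subsection{On the coupling between subwindows}
Let $\alpha=[i_0,i_1]$ be a subwindow, that is, a set of consecutive time indices. Given $u_\alpha=(u_i)_{i\in\alpha}$, run the recursion $\xi_i=M_i\xi_{i-1}+Q_i^{1/2}\omega_i$ from $\xi_{i_0-1}=0$, with the convention $M_0=0$. Define
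\[
\bA_\alpha u_\alpha=\bigl(R_i^{-1/2}H_i\xi_i+\nu_i\bigr)_{i\in\alpha},\qquad \bPhi_\alpha u_\alpha=\xi_{i_1}.
\]
The effect of a state $\xi$ entering $\alpha$ is described by
\[
\bO_\alpha\xi=\bigl(R_i^{-1/2}H_iM_i\cdots M_{i_0}\xi\bigr)_{i\in\alpha},\qquad M_\alpha=M_{i_1}\cdots M_{i_0}.
\]
We have $\bA_{[0,N]}=\bA$ and $\bA_\alpha\bA_\alpha^T\succeq I$, and Proposition~\ref{prop:right} applies to every $\bA_\alpha$. Let $\bPi_\alpha$ be the orthogonal projector onto $\ker\bA_\alpha$. If $\beta$ starts right after $\alpha$ ends and $\gamma=\alpha\cup\beta$, then
\begin{equation}\label{eq:blocks}
\bA_\gamma=\begin{pmatrix}\bA_\alpha&0\\\bO_\beta\bPhi_\alpha&\bA_\beta\end{pmatrix},\qquad
\bO_\gamma=\begin{pmatrix}\bO_\alpha\\\bO_\beta M_\alpha\end{pmatrix},\qquad
\bPhi_\gamma=\begin{pmatrix}M_\beta\bPhi_\alpha&\bPhi_\beta\end{pmatrix}.
\end{equation}

Define the $s\times s$ matrices $P_\alpha=\bPhi_\alpha\bPi_\alpha\bPhi_\alpha^T$ and $W_\beta=\bO_\beta^T(\bA_\beta\bA_\beta^T)^{-1}\bO_\beta$. For $i=1,\ldots,N$, the coupling values and their counts are
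\begin{equation}\label{eq:coupling}
\sigma_j^{(i)}=\lambda_j\bigl(P_{[0,i-1]}W_{[i,N]}\bigr)^{1/2},\qquad k_i=\#\{j:\sigma_j^{(i)}>\theta\},\qquad K=\sum_{i=1}^N(1+k_i).
\end{equation}
We also write $k_{\max}=\max_ik_i\le s$.

The matrix $P_{[0,i-1]}$ is the analysis covariance of the Kalman filter at time $i-1$, and $W_{[i,N]}$ is the information about $x_{i-1}$ contained in the later observations. Those observations therefore divide the filter variance by $1+(\sigma_j^{(i)})^2$ in the $j$th principal direction. None of these quantities is computed by our algorithms.

The coupling values of the whole window control those of any two adjacent subwindows.

\begin{lemma}\label{lem:monotone}
If $\alpha$ ends at $i-1$ and $\beta$ starts at $i$, then $\sigma_j(\bA_\beta^+\bO_\beta\bPhi_\alpha\bPi_\alpha)\le\sigma_j^{(i)}$ for all $j$, with equality if $\alpha\cup\beta=[0,N]$.
\end{lemma}
\begin{proof}
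The square of the left-hand side is $\lambda_j(P_\alpha W_\beta)$. For positive semidefinite matrices, $\lambda_j(PW)=\lambda_j(P^{1/2}WP^{1/2})=\lambda_j(W^{1/2}PW^{1/2})$ is monotone in both $P$ and $W$.

Extension by zero embeds $\ker\bA_\alpha$ isometrically in $\ker\bA_{[0,i-1]}$ and preserves the final state. Hence $P_\alpha\preceq P_{[0,i-1]}$. Moreover,
\begin{equation}\label{eq:Wmin}
\xi^TW_\beta\xi=\min\{\|u\|^2:\bA_\beta u=\bO_\beta\xi\}.
\end{equation}
By~\eqref{eq:blocks}, a feasible vector for $[i,N]$ restricts to a feasible vector for $\beta$. Hence $W_\beta\preceq W_{[i,N]}$.
\end{proof}

Suppose that $\bF_\alpha$ and $\bF_\beta$ are right inverses of $\bA_\alpha$ and $\bA_\beta$, and put $\bE_\alpha=I-\bF_\alpha\bA_\alpha$ and $\bE_\beta=I-\bF_\beta\bA_\beta$. Forward substitution in~\eqref{eq:blocks} gives a right inverse $\widetilde\bF_\gamma$ of $\bA_\gamma$, with
\begin{equation}\label{eq:merge}
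\widetilde\bF_\gamma=\begin{pmatrix}\bF_\alpha&0\\-\bF_\beta\bO_\beta\bPhi_\alpha\bF_\alpha&\bF_\beta\end{pmatrix},\qquad
\widetilde\bE_\gamma:=I-\widetilde\bF_\gamma\bA_\gamma=\begin{pmatrix}\bE_\alpha&0\\-\bF_\beta\bO_\beta\bPhi_\alpha\bE_\alpha&\bE_\beta\end{pmatrix}.
\end{equation}
For an unstable model, $\bO_\beta\bPhi_\alpha$ can be exponentially large. The next proposition shows that it nevertheless amplifies the inexactness of $\bF_\alpha$ and $\bF_\beta$ in at most $k_i$ directions.

\begin{proposition}\label{prop:merge}
If $\beta$ starts at $i$ and $\|\bE_\alpha\|,\|\bE_\beta\|\le c$, then $\sigma_{k_i+1}(\widetilde\bE_\gamma)\le c+c^2\theta$.
\end{proposition}
\begin{proof}
Since $\bA_\beta\bA_\beta^+=I$ and $\bE_\alpha=\bPi_\alpha\bE_\alpha$, the off-diagonal block in~\eqref{eq:merge} factors as
\[
\bF_\beta\bO_\beta\bPhi_\alpha\bE_\alpha=(\bF_\beta\bA_\beta)\,(\bA_\beta^+\bO_\beta\bPhi_\alpha\bPi_\alpha)\,\bE_\alpha .
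\]
The outer factors have norm at most $c$ by Proposition~\ref{prop:right}. By Lemma~\ref{lem:monotone}, the middle factor is within distance $\theta$ of a matrix of rank at most $k_i$. The block diagonal part of $\widetilde\bE_\gamma$ has norm at most $c$.
\end{proof}

\subsection{Construction of the right inverse}
We merge along a randomly shifted dyadic grid. Draw $\zeta$ uniformly from $\{0,\ldots,2^{\ell-1}-1\}$. For $i=1,\ldots,N$, let the \emph{level} $h(i)$ be the largest $h\le\ell$ such that $2^{h-1}$ divides $i+\zeta$. At stage $h$ we remove the boundary between $i-1$ and $i$ for every $i$ of level $h$. Let $\gamma_i$ be the subwindow that this creates.

At most one index has level $\ell$, and any two indices of equal level are separated by one of higher level. The merges of a stage therefore involve disjoint pairs of subwindows, and $|\gamma_i|\le2^{h(i)}$. A given index has level $h<\ell$ with probability $2^{-h}$ and level $\ell$ with probability $2^{1-\ell}$. Consequently, $K_\zeta:=\sum_{i=1}^N|\gamma_i|(1+k_i)$ satisfies
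\begin{equation}\label{eq:Kzeta}
K_\zeta\le\ell(N+1)(1+k_{\max})\quad\text{for every }\zeta,\qquad \mathbb{E}_\zeta K_\zeta\le(\ell+1)K.
\end{equation}

\begin{algo}[Construction of $\bF$]\label{alg:build}
Given a failure probability $\eta\in(0,1)$, set $q=\lceil7\theta^{-1}\log_2(n/\eta)\rceil$. Start from the single times, with $\bF_{\{i\}}=\bA_{\{i\}}^+$. For $h=1,\ldots,\ell$, put $\tau_h=(1+\theta)^{3h-1}$ and do the following for each $\gamma=\gamma_i$ with $h(i)=h$.
\begin{enumerate}
\item Define $\widetilde\bF_\gamma$ and $\widetilde\bE_\gamma$ by~\eqref{eq:merge}, without forming them. Set $w=1$.
\item Draw a standard Gaussian matrix $\Omega$ with $w$ columns, and compute $Y=(\widetilde\bE_\gamma\widetilde\bE_\gamma^T)^q\,\Omega$.
\item If $w\le s$ and $Y^T(\widetilde\bE_\gamma\widetilde\bE_\gamma^T-\tau_h^2I)Y$ is positive definite, double $w$ and return to step 2.
\item Compute an orthonormal basis $Z_\gamma$ of the range of $Y$. Store $Z_\gamma$ and $\bPhi_\gamma Z_\gamma$, and define $\bF_\gamma=(I-Z_\gamma Z_\gamma^T)\widetilde\bF_\gamma$.
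\end{enumerate}
The output is $\bF=\bF_{[0,N]}$.
\end{algo}

The columns of $Y$ lie in $\ker\bA_\gamma$, so each $\bF_\gamma$ is a right inverse whatever the random draws. The test in step 3 selects the rank. Its properties are given by the next lemma, which adapts the analysis of subspace iteration in~\cite{HMT} and is proved in Appendix A.

\begin{lemma}\label{lem:range}
Let $X$ be a square matrix of order greater than $w$, and let $\tau>0$ and $q\ge1$. Let $V_1$ contain $w$ leading orthonormal eigenvectors of $XX^T$. Suppose that $\Omega$ has $w$ columns, that $V_1^T\Omega$ is invertible, and that
\begin{equation}\label{eq:chi}
\chi:=\|\Omega\|\,\|(V_1^T\Omega)^{-1}\|<\sqrt\theta\,(1+\theta)^q.
\end{equation}
Let $Y=(XX^T)^q\Omega$, and let $Z$ be an orthonormal basis of its range. If $Y^T(XX^T-\tau^2I)Y$ is positive definite, then $\sigma_w(X)>\tau$. Otherwise, $\|(I-ZZ^T)X\|\le(1+\theta)\tau$.
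\end{lemma}

\subsubsection{Algorithmic considerations}
Although $\bF_\gamma$ is defined recursively, $\bE_\gamma=I-\bF_\gamma\bA_\gamma$ can be applied in a single pass through $\gamma$.

\begin{algo}[Computing $\bE_\gamma v$]\label{alg:apply}
Set $\xi=0$. For $i\in\gamma$ in increasing order, do the following.
\begin{enumerate}
\item Set $\xi\leftarrow M_i\xi$. This is skipped for the first index.
\item Set $u_i\leftarrow\bA_{\{i\}}^+(\bA_{\{i\}}v_i+R_i^{-1/2}H_i\xi)$, and then $\xi\leftarrow\xi+\bPhi_{\{i\}}(v_i-u_i)$.
\item For each merged subwindow $\alpha\subseteq\gamma$ that ends at $i$, shortest first, compute $c=Z_\alpha^Tu_\alpha$ and set $u_\alpha\leftarrow u_\alpha-Z_\alpha c$ and $\xi\leftarrow\xi+(\bPhi_\alpha Z_\alpha)c$.
\end{enumerate}
Return $v-u$.
\end{algo}

\begin{proposition}\label{prop:apply}
Algorithm~\ref{alg:apply} returns $\bE_\gamma v$. If the correction for $\alpha=\gamma$ is omitted, it returns $\widetilde\bE_\gamma v$. Each of $\bE_\gamma$, $\widetilde\bE_\gamma$, $\bF_\gamma$ and their transposes can be applied with $|\gamma|-1$ model products.
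\end{proposition}
\begin{proof}
We claim that if the pass enters a subwindow $\alpha$ of the hierarchy with $\xi=\xi_0$, then right after $\alpha$ is completed,
\[
u_\alpha=\bF_\alpha(\bA_\alpha v_\alpha+\bO_\alpha\xi_0),\qquad \xi=M_\alpha\xi_0+\bPhi_\alpha(v_\alpha-u_\alpha).
\]
For a single time this is steps 1 and 2. Suppose that the claim holds for two subwindows $\alpha$ and $\beta$ that are merged into $\gamma'$, and put $g=\bA_{\gamma'}v_{\gamma'}+\bO_{\gamma'}\xi_0$. The pass enters $\beta$ with the state that left $\alpha$. By~\eqref{eq:blocks}, it produces $u_\alpha=\bF_\alpha g_\alpha$ and $u_\beta=\bF_\beta(g_\beta-\bO_\beta\bPhi_\alpha u_\alpha)$. Thus $u_{\gamma'}=\widetilde\bF_{\gamma'}g$ and $\xi=M_{\gamma'}\xi_0+\bPhi_{\gamma'}(v_{\gamma'}-u_{\gamma'})$. Step 3 turns $u_{\gamma'}$ into $\bF_{\gamma'}g$ and preserves the formula for $\xi$. This proves the claim, and $\xi_0=0$ gives the first two statements.

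If $v$ has components $\omega=0$ and $\nu=g$, then $\bF_\gamma g=v-\bE_\gamma v$. Finally, the algorithm is a composition of linear maps, so the transposes are applied by running the transposed steps in reverse order.
\end{proof}

\subsection{Spectral results}
We can now state the main result.

\begin{theorem}\label{th:main}
Let the $M_i$ and $H_i$ be arbitrary and the covariances SPD. Let $\bF$ be computed by Algorithm~\ref{alg:build} in exact arithmetic, and define $\widehat\bS$ and $\widehat\bC$ by~\eqref{eq:prec}. For every shift $\zeta$, the following statements hold together with probability at least $1-\eta$.
\begin{enumerate}
\item[(i)] $\lambda(\widehat\bS^{-1}\bS)\subset[1,2]$ and $\lambda(\widehat\bC^{-1}\bC)\subset[1,2]$.
\item[(ii)] The construction uses $\mathcal{O}(K_\zeta\,\ell\log(n/\eta))$ model products and stores $\mathcal{O}((s+p)K_\zeta)$ numbers. If independent products are run concurrently, they take $\mathcal{O}(N\ell\log(n/\eta)\log(2+k_{\max}))$ rounds.
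\item[(iii)] One application of $\widehat\bS^{-1}$ uses $4N$ model products, and one of $\widehat\bC^{-1}$ uses $2N$. Each also takes $\mathcal{O}(N)$ local operations and $\mathcal{O}((s+p)K_\zeta)$ arithmetic operations.
\end{enumerate}
Here $K_\zeta$ satisfies~\eqref{eq:Kzeta}, and all implied constants are absolute.
\end{theorem}
\begin{proof}
We first show that, with probability at least $1-\eta$, condition~\eqref{eq:chi} holds in every execution of step 2. We always have $w\le2s$, while the order of $\widetilde\bE_\gamma$ lies between $2(s+p)$ and $n$. Conditionally on the earlier draws, $V_1^T\Omega$ is a standard Gaussian $w\times w$ matrix. The norm of each row of its inverse is the reciprocal of the distance from one column to the span of the others, and this distance is the modulus of a standard normal variable. For $\delta=\eta/n^2$, it follows that $\|(V_1^T\Omega)^{-1}\|\le\sqrt w/\delta$ except with probability $w\delta$. By Markov's inequality for the Frobenius norm, $\|\Omega\|\le\sqrt{nw}/\delta$ except with probability $\delta$. So, except with probability $n\delta$,
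\[
\chi\le n^{3/2}\delta^{-2}\le(n/\eta)^6<\sqrt\theta\,(n/\eta)^7\le\sqrt\theta\,(1+\theta)^q.
\]
Here we used $\theta^{-1/2}\le3\sqrt N<n$ and $1+\theta\ge2^\theta$. Step 2 is executed at most $N(\log_2s+2)\le n$ times, so the total failure probability is at most $n^2\delta=\eta$. We assume from now on that no failure occurs.

We show by induction that every subwindow $\alpha$ present after stage $h$ satisfies $\|\bE_\alpha\|\le(1+\theta)^{3h}$. For $h=0$, $\bE_{\{i\}}$ is an orthogonal projector. Consider a merge $\gamma=\gamma_i$ at stage $h$, and put $c=(1+\theta)^{3h-3}\le e^{1/3}<2$. Proposition~\ref{prop:merge} gives
\[
\sigma_{k_i+1}(\widetilde\bE_\gamma)\le c(1+2\theta)\le c(1+\theta)^2=\tau_h .
\]
By Lemma~\ref{lem:range}, the matrix in step 3 can be positive definite only if $w\le k_i\le s$. The loop therefore ends with a matrix that is not positive definite, and with $w\le\max\{1,2k_i\}$. Lemma~\ref{lem:range} and~\eqref{eq:deflate} now give $\|\bE_\gamma\|\le(1+\theta)\tau_h=(1+\theta)^{3h}$, which completes the induction. Hence $\|\bE\|^2\le(1+\theta)^{6\ell}\le e^{2/3}<2$, and (i) follows from~\eqref{eq:spectra}.

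The values of $w$ tried for $\gamma_i$ sum to at most $4k_i+1$. Each column is passed through $\gamma_i$ at most $2q+3$ times, including the test and the computation of $\bPhi_\gamma Z_\gamma$. By Proposition~\ref{prop:apply}, the total is at most $4(2q+3)K_\zeta$ model products. The stored matrices for $\gamma_i$ have $\mathcal{O}((s+p)|\gamma_i|(1+k_i))$ entries. The columns of $\Omega$ and the merges within a stage are independent, so stage $h$ takes $\mathcal{O}(2^hq\log(2+k_{\max}))$ rounds. Since $\sum_{h\le\ell}2^h\le8N$, this proves (ii).

Finally, each of $\bPsi$, $\bE$, $\bF$ and their transposes takes $N$ model products, and Algorithm~\ref{alg:apply} uses each stored entry at most twice. This proves (iii).
\end{proof}

During the construction, the arithmetic outside model products and local operations is $\mathcal{O}((s+p)\ell(1+k_{\max}))$ per model product, because each time index lies in at most $\ell$ merged subwindows. In particular, it is linear in $s$ for fixed $k_{\max}$.

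\begin{corollary}\label{cor:solve}
On the event of Theorem~\ref{th:main}, the conjugate gradient method for~\eqref{eq:spd}, preconditioned by $\widehat\bS$ and started from $\delta x^{(0)}=\bL^{-1}b+\bPsi\bF f$, satisfies
\[
\delta J(\delta x^{(j)})\le(1+4\cdot33^{-j})\,\delta J_{\min}.
\]
Hence, for $0<\varepsilon<1$ and with probability at least $3/4$, an increment with $\delta J\le(1+\varepsilon)\delta J_{\min}$ is found with a total of
\[
\mathcal{O}\bigl(K\ell^2\log n+N\log(1/\varepsilon)\bigr)
\]
model products, without prior knowledge of the $k_i$.
\end{corollary}
\begin{proof}
The difference $\delta J-\delta J_{\min}$ is the squared $\bS$-norm of the error. Initially it is at most $\delta J_{\min}$, because $\delta J(\delta x^{(0)})=f^T\widehat\bC^{-1}f\le2\delta J_{\min}$. For condition number $2$, the standard bound reduces it by the factor $4(3-2\sqrt2)^{2j}\le4\cdot33^{-j}$. For the last statement take $\eta=1/8$, and note that $K_\zeta\le8(\ell+1)K$ with probability at least $7/8$.
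\end{proof}

The inequality $\bS^{-1}\preceq\widehat\bS^{-1}$ holds for all outcomes of the random draws. If $r$ is the residual of~\eqref{eq:spd}, the number $r^T\widehat\bS^{-1}r$, which the method computes anyway, is thus always an upper bound for $\delta J-\delta J_{\min}$. An unlucky draw can slow the solver down, but it cannot make this stopping test accept an inaccurate increment.

\begin{corollary}
On the event of Theorem~\ref{th:main}, the block diagonal preconditioner $\mathcal{P}_{\mathcal D}=\diag(\bD,\bR,\widehat\bS)$ satisfies
\[
\lambda(\mathcal{P}_{\mathcal D}^{-1}\mathcal{A})\subset\Bigl[-1,\tfrac{1-\sqrt5}2\Bigr]\cup\{1\}\cup\Bigl[\tfrac{1+\sqrt5}2,2\Bigr].
\]
\end{corollary}
\begin{proof}
As is well known, eliminating the first two block rows shows that every eigenvalue $\mu\ne1$ satisfies $\mu(\mu-1)\in\lambda(\widehat\bS^{-1}\bS)\subset[1,2]$.
\end{proof}

\section{Problems with few coupling directions}\label{sec:coupling}
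Theorem~\ref{th:main} holds for all problems, and it is useful when the $k_i$ are much smaller than $s$. We give three bounds that can be checked from the data.

\begin{proposition}\label{prop:k}
Let $1\le i\le N$.
\begin{enumerate}
\item[(a)] Let $\bG^{(i)}$ be the submatrix of $\bG$ with block rows $i,\ldots,N$ and block columns $0,\ldots,i-1$. Then $\sigma_j^{(i)}\le\sigma_j(\bG^{(i)})$ for all $j$.
\item[(b)] If $H_{i-1}$ has full column rank, then for all $j$,
\[
\sigma_j^{(i)}\le\sigma_j\bigl(Q_i^{-1/2}M_i(H_{i-1}^TR_{i-1}^{-1}H_{i-1})^{-1/2}\bigr).
\]
\item[(c)] Suppose that there are projectors $\Theta_l$ with $\operatorname{rank}(I-\Theta_l)\le k_*$ and $\Theta_lM_l=M_l\Theta_{l-1}$, such that $\|M_j\cdots M_{l+1}\Theta_l\|\le c_M\rho^{j-l}$ for all $l<j$ and some $\rho<1$. Suppose also that $\operatorname{trace}(Q_l)\le c_Q^2$ and $\|R_l^{-1/2}H_l\|\le c_H$ for all $l$. Then
\[
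k_i\le k_*+\Bigl(\frac{c_Mc_Qc_H\,\rho}{\theta(1-\rho^2)}\Bigr)^2 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\alpha=[0,i-1]$ and $\beta=[i,N]$. Apart from zero columns, $\bO_\beta\bPhi_\alpha$ equals $\bG^{(i)}$. Since $\|\bA_\beta^+\|\le1$, part (a) follows from Lemma~\ref{lem:monotone}.

For $u\in\ker\bA_\alpha$ we have $\|R_{i-1}^{-1/2}H_{i-1}\bPhi_\alpha u\|=\|\nu_{i-1}\|\le\|u\|$. Hence $P_\alpha\preceq(H_{i-1}^TR_{i-1}^{-1}H_{i-1})^{-1}$. In~\eqref{eq:Wmin}, the vector whose only nonzero component is $\omega_i=Q_i^{-1/2}M_i\xi$ is feasible. Hence $W_\beta\preceq M_i^TQ_i^{-1}M_i$, and (b) follows.

For (c), the matrix $\bO_\beta(I-\Theta_{i-1})\bPhi_\alpha$ has rank at most $k_*$. The nonzero blocks of $\bO_\beta\Theta_{i-1}\bPhi_\alpha$ are $R_j^{-1/2}H_jM_j\cdots M_{l+1}\Theta_lQ_l^{1/2}$ with $l<i\le j$. Its squared Frobenius norm is at most
\[
(c_Mc_Qc_H)^2\sum_{l<i\le j}\rho^{2(j-l)}\le\Bigl(\frac{c_Mc_Qc_H\,\rho}{1-\rho^2}\Bigr)^2 .
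\]
Dividing by $\theta^2$ bounds the number of its singular values above $\theta$. Now apply (a).
\end{proof}

The numbers in (a) are the Hankel singular values used in balanced truncation. If the model has an accurate reduced-order approximation in this sense, the $k_i$ are small, although the reduced model is never formed. Part (b) covers the opposite situation of dense and accurate observations. In (c), nothing is assumed about growth rates or observability in the $k_*$ exceptional directions. For fixed $c_M$, $c_Q$, $c_H$ and $\rho$, the whole solve costs $\mathcal{O}((k_*+\ell^2)\ell^2\log n+\log(1/\varepsilon))$ integrations over the window.

\subsection{Comparison with other preconditioners}\label{sec:examples}
Consider first one observed random walk: $s=p=1$ and all $M_i$, $H_i$, $Q_i$, $R_i$ equal to $1$. Any number of decoupled unobserved variables may be added without affecting what follows. Here $\bG$ is the lower triangular matrix of ones, and
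\[
\sigma_{r+1}(\bG)=\Bigl(2\sin\frac{(2r+1)\pi}{4N+6}\Bigr)^{-1}\ge\frac{2N+3}{(2r+1)\pi},\qquad 0\le r\le N.
\]
A spectral LMP for $I+\bG^T\bG$ therefore needs a rank $r$ proportional to $N$ to keep the condition number bounded. At one integration per vector, this costs $\Omega(N^2)$ model products. In contrast, $k_i\le1$ and $K\le2N$.

Next let $s=2p$, $Q_i=I$, $H_i=(I\ \ 0)$ and $R_i=\theta^2I$, and let each $M_i$ be block diagonal with two orthogonal $p\times p$ blocks. The two halves of the state decouple. Proposition~\ref{prop:k}(b) for the observed half and (a) for the other give $k_i=0$ for all $i$. Yet the usual preconditioner $\bL^T\bD^{-1}\bL$ leaves a condition number of order $(N/\theta)^2$.

The off-diagonal blocks of $\bC$ and $\bS$ are not compressible in this example either. Split either matrix at time $i$ and scale its two diagonal blocks to the identity, as in~\cite{XiaXin}. The singular values of the off-diagonal block are then the canonical correlations between past and future under the covariance $\bC$ or $\bS^{-1}$, respectively. Consecutive values of a random walk have correlation $1-\mathcal{O}(1/i)$. So $s/2$ of these singular values are $1-\mathcal{O}(1/i)$, for $\bC$ because of the observed half and for $\bS$ because of the unobserved half.

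\section{Lower bounds}\label{sec:lower}
In this section an algorithm is given $\bD$, $\bR$, $\bH$, $b$ and $d$, and it learns about the $M_i$ only through model products. It may be adaptive and randomized, and all its other computations are free. Its cost is the largest number of model products that it makes. Both theorems are proved in Appendix A.

\begin{theorem}\label{th:lower}
Let $s=p$, let $\bar k_1,\ldots,\bar k_N$ be integers in $[2,s]$, and let $c\ge1$. Suppose that, for every problem with $k_i\le\bar k_i$ for all $i$, an algorithm returns an increment with $\delta J\le c\,\delta J_{\min}$ with probability at least $1/2$. Then its cost is at least $\frac16\sum_{i=1}^N(1+\bar k_i)$.
\end{theorem}

Stopping the method of Corollary~\ref{cor:solve} when it exceeds its budget gives an algorithm of this kind. For any fixed $c>1$, the complexity of this class of problems is therefore $\sum_i(1+\bar k_i)$ up to a factor $\mathcal{O}(\ell^2\log n)$. The hard instances are badly conditioned, which the upper bound allows. The proof uses the fact that the unqueried part of a Gaussian matrix remains Gaussian, as in~\cite{BHSW}.

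One might hope that coupling values of moderate size cost only a constant factor, as eigenvalues of moderate size do in the conjugate gradient method. This is false.

\begin{theorem}\label{th:threshold}
For every integer $m\ge2$ there are constants $c_m,c_m'>0$ with the following property. For all large $N$ there are dimensions $s$ and $p$, bounded by a polynomial in $N$, such that any algorithm that achieves $\delta J\le2\,\delta J_{\min}$ with probability at least $1/2$ on all problems with time-invariant matrices and $\max_i\sigma_1^{(i)}\le c_m$ has cost at least $c_m'N^m$.
\end{theorem}

In particular, Corollary~\ref{cor:solve} would be false, for any algorithm, if the threshold $\theta$ in~\eqref{eq:coupling} were replaced by the constant $c_2$.

\section{Conclusions and outlook}\label{sec:conclusions}
Given single-time solves and exact arithmetic, every linearized weak-constraint 4D-Var problem has a preconditioner that gives condition number at most $2$ and is applied with four integrations over the window. It can be built, with high probability, from a number of model products that is proportional, up to logarithms, to $N$ plus the total number of coupling directions. In the worst case no matrix-free algorithm does better by more than logarithmic factors. The construction needs no time invariance, stability or observability, and it includes the observation term in full.

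Several questions remain open. We have not analysed rounding errors. A practical code should at least reorthogonalize during the subspace iteration, and the map $\bPsi$ needs care for strongly unstable models. The values of $q$ and $\theta$ are chosen for the proofs, and experiments are needed to see how far they can be relaxed. We do not know whether the threshold can be taken to be a small constant, which is the range left between Corollary~\ref{cor:solve} and Theorem~\ref{th:threshold}. It would also be useful to know when the stored bases can be reused in later Gauss--Newton steps, or computed from a frozen model as in~\cite{PalittaTabeart}.

\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
Write $\Lambda=XX^T$, with eigenvalues $\lambda_j$ and orthogonal eigenvector matrix $(V_1\ V_2)$. Put $\Omega_1=V_1^T\Omega$ and $\Omega_2=V_2^T\Omega$. If $Y^T(\Lambda-\tau^2I)Y$ is positive definite, then $Y$ has rank $w$, and $\lambda_w>\tau^2$ by the Courant--Fischer theorem.

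Suppose that it is not positive definite. We claim that $\lambda_w<(1+\theta)\tau^2$. The function $t^{2q}(t-\tau^2)$ is at least $-\tau^{4q+2}$ for $t\ge0$, and at least $\theta(1+\theta)^{2q}\tau^{4q+2}$ for $t\ge(1+\theta)\tau^2$. If the claim failed, every vector $a\ne0$ would satisfy
\[
a^TY^T(\Lambda-\tau^2I)Ya\ge\tau^{4q+2}\bigl(\theta(1+\theta)^{2q}\|\Omega_1a\|^2-\|\Omega a\|^2\bigr)>0,
\]
by $\|\Omega a\|\le\chi\|\Omega_1a\|$ and~\eqref{eq:chi}. This contradiction proves the claim.

Let $v$ be a unit vector orthogonal to the range of $Y$. Put $y=\Lambda^qv$, $y_1=V_1^Ty$ and $y_2=V_2^Ty$. Then $\Omega_1^Ty_1+\Omega_2^Ty_2=Y^Tv=0$ and $\|y_2\|\le\lambda_w^q$. Therefore
\[
\|y\|^2\le(1+\|\Omega_2\Omega_1^{-1}\|^2)\|y_2\|^2=\|\Omega\Omega_1^{-1}\|^2\|y_2\|^2\le\chi^2\lambda_w^{2q}.
\]
By Jensen's inequality, $(v^T\Lambda v)^{2q}\le v^T\Lambda^{2q}v=\|y\|^2$. Hence $\|X^Tv\|^2\le\chi^{1/q}\lambda_w\le(1+\theta)^2\tau^2$. Taking the maximum over $v$ gives the result.
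\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\mathcal{T}$ be the set of odd or of even indices in $\{1,\ldots,N\}$, chosen so that
\[
\sum_{i\in\mathcal T}(\bar k_i-1)\ge\frac12\sum_{i=1}^N(\bar k_i-1)\ge\frac16\sum_{i=1}^N(1+\bar k_i).
\]
For $i\in\mathcal T$, let $\Gamma_i$ be independent standard Gaussian matrices of order $\bar k_i$. Set $M_i=\diag(\Gamma_i,0)$, $H_i=I$, $Q_i=R_i=\varsigma^2I$ and $d_i=e_1$, the first coordinate vector. For all other indices set $M_i=0$, $H_i=0$, $Q_i=R_i=I$ and $d_i=0$. Let $b=0$. The matrix $\bO_{[i,N]}$ has $M_i$ as a right factor, so $k_i\le\operatorname{rank}M_i\le\bar k_i$. The cost function is
\[
\delta J=\sum_{i\notin\mathcal T}\|\delta x_i\|^2+\varsigma^{-2}\sum_{i\in\mathcal T}\bigl(\|\delta x_i-M_i\delta x_{i-1}\|^2+\|e_1-\delta x_i\|^2\bigr).
\]
It follows that
\begin{equation}\label{eq:Jlow}
\delta J_{\min}\le\sum_{i\in\mathcal T}\|\Gamma_i^{-1}e_1\|^2,\qquad \delta J\ge\frac{\|M_i\delta x_{i-1}-e_1\|^2}{2\varsigma^2}\quad(i\in\mathcal T).
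\end{equation}
Choose $a_1,a_2\ge1$ such that, with probability at least $7/8$, the sum in~\eqref{eq:Jlow} is at most $a_1$ and all $\|\Gamma_i\|\le a_2$. Put $\epsilon=1/(8Ns)$ and $a_3=(\epsilon/a_2)^s$, and fix $\varsigma>0$ with $a_3^2/(2\varsigma^2)>c\,a_1$.

By averaging, we may fix the random choices of the algorithm so that it succeeds with probability at least $1/2$ on this random problem. Suppose that its cost is less than $\sum_{i\in\mathcal T}(\bar k_i-1)$. In every run, some $\Gamma_i$ is then involved in at most $\bar k_i-2$ products. After the algorithm stops, we append the products $M_i\delta x_{i-1}$, $i\in\mathcal T$, with its output. Some $\Gamma_i$ is still involved in at most $\bar k_i-1$ products.

At any moment, let $\mathcal V_i$ and $\mathcal U_i$ be the spans of the vectors already multiplied by $\Gamma_i$ and by $\Gamma_i^T$, and let $\mathcal S_i=\Gamma_i\mathcal V_i$. Consider one of the first $\bar k_i-1$ products involving $\Gamma_i$, and suppose that it enlarges $\mathcal V_i$ by a unit vector $v\perp\mathcal V_i$. Before this product, $\dim\mathcal U_i+\dim\mathcal V_i\le\bar k_i-2$. So there is a unit vector $z$, determined by the earlier answers, that is orthogonal to $\mathcal U_i$, $\mathcal S_i$ and $e_1$. Given the earlier answers, the compression of $\Gamma_i$ from $\mathcal V_i^\perp$ to $\mathcal U_i^\perp$ is still standard Gaussian. Thus $z^T\Gamma_iv$ is standard normal. There are at most $Ns$ such products, so with probability at least $7/8$ all of them satisfy $|z^T\Gamma_iv|>\epsilon$.

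Computing the area spanned by $e_1$ and $\Gamma_iv$ modulo $\mathcal S_i$ in two ways gives
\[
\dist(e_1,\mathcal S_i+\R\Gamma_iv)\,\dist(\Gamma_iv,\mathcal S_i)=\dist(\Gamma_iv,\mathcal S_i+\R e_1)\,\dist(e_1,\mathcal S_i).
\]
On the two events above, $\dist(\Gamma_iv,\mathcal S_i)\le a_2$ and $\dist(\Gamma_iv,\mathcal S_i+\R e_1)>\epsilon$. Each such product thus multiplies $\dist(e_1,\mathcal S_i)$, which is initially $1$, by at least $\epsilon/a_2$. For an index $i$ with at most $\bar k_i-1$ products, we obtain $\|M_i\delta x_{i-1}-e_1\|\ge a_3$. By~\eqref{eq:Jlow}, $\delta J>c\,\delta J_{\min}$ with probability at least $3/4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
We use the following case of a theorem of Derezi\'nski, Epperly and Meyer~\cite[Theorem~2.8]{DEM}. If $p$ is at least a sufficiently large constant times $\kappa^{13}$, then no algorithm that uses fewer than $\frac18\kappa\log p$ matrix-vector products can return $\tilde x$ with $\|\Gamma\tilde x-g\|\le\|g\|/p$, with probability at least $5/6$, for all $g$ and all symmetric $\Gamma\in\R^{p\times p}$ of condition number at most $\kappa$.

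Let $\Sigma$ be the lower shift matrix of order $N+1$, let $T=\Sigma(I-\Sigma)^{-1}$, and let $\mu=\|T^m\|$. The matrix $T^m$ maps the vector of ones to the vector with entries $\binom im$, $0\le i\le N$, and $\|T\|\le N$. So $\mu$ is of order $N^m$. Put $\kappa=\mu/12$, and choose $p$ of order $\kappa^{13}$ as required above.

For $\Gamma\in\R^{p\times p}$ with $\|\Gamma\|\le1$, define a time-invariant problem with $s=(m+1)p$ by
\[
M(x^0,\ldots,x^m)=(0,\;x^1+\Gamma x^0,\;x^2+x^1,\;\ldots,\;x^m+x^{m-1}),\qquad H(x^0,\ldots,x^m)=x^m,
\]
with $R=I$ and $B=Q=\diag(I_p,\varsigma^2I_{mp})$. A model product amounts to one product with $\Gamma$ or $\Gamma^T$. Splitting $\omega$ into the part $\omega^0$ that drives $x^0$ and the rest $\omega'$, we have
\[
\bA u=(T^m\otimes\Gamma)\omega^0+\varsigma\,\bG'\omega'+\nu,
\]
where $\bG'$ depends on neither $\Gamma$ nor $\varsigma$.

\emph{The coupling values are bounded.} First, any right inverse $\bF$ of $\bA$ that is block lower triangular in time satisfies $\sigma_1^{(i)}\le\|\bF\bA\|$. To see this, let $\alpha=[0,i-1]$ and $\beta=[i,N]$, and extend $v\in\ker\bA_\alpha$ by zero. Then $\bF\bA v$ vanishes on $\alpha$, and its restriction to $\beta$ solves $\bA_\beta u=\bO_\beta\bPhi_\alpha v$. Hence $\|\bA_\beta^+\bO_\beta\bPhi_\alpha v\|\le\|\bF\bA v\|$, and Lemma~\ref{lem:monotone} gives the inequality.

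We construct such an $\bF$ for $\varsigma=0$ from a B\'ezout identity, as is customary in robust control. Omit the zero columns of $\bA$. The singular value decomposition of $\Gamma$, applied at each time, decouples $\bA$ into matrices $A=(a^mT^m\ \ I)$ with $0\le a\le1$. Put $U=a\Sigma(I-(1-a)\Sigma)^{-1}$. Then $U$ is strictly lower triangular, $\|U\|\le1$, and $aT=U(I-U)^{-1}$. Choose polynomials $\phi$ and $\psi$, depending only on $m$, with $t^m\phi(t)+(1-t)^m\psi(t)=1$. The matrix
\[
F=\begin{pmatrix}\phi(U)\\\psi(U)\end{pmatrix}(I-U)^m\quad\text{satisfies}\quad AF=I,\qquad FA=\begin{pmatrix}\phi(U)\\\psi(U)\end{pmatrix}\begin{pmatrix}U^m&(I-U)^m\end{pmatrix}.
\]
It is lower triangular in time, and $\|FA\|$ is at most a constant that depends only on $m$, which we call $c_m-1$. The matrices in Lemma~\ref{lem:monotone} are continuous in $(\varsigma,\Gamma)$, also at $\varsigma=0$, because every $\bA_\alpha$ has full row rank. By compactness we can fix $\varsigma>0$ such that $\varsigma\|\bG'\|\le1$ and $\max_i\sigma_1^{(i)}\le c_m$ whenever $\|\Gamma\|\le1$.

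\emph{The reduction.} Let $\Gamma$ be symmetric with condition number at most $\kappa$. With probability at least $0.99$, $\mathcal{O}(\log p)$ steps of the power method from a random start determine $\|\Gamma\|$ within a factor $2$~\cite{KW}. After rescaling, $\|\Gamma\|\le1$ and $\|\Gamma^{-1}\|\le2\kappa=\mu/6$.

Let $y$ and $z$ be leading unit singular vectors of $T^m$, with $T^mz=\mu y$. Given $g$, set $b=0$ and $d=y\otimes g$. The vector with $\omega^0=\mu^{-1}z\otimes\Gamma^{-1}g$, $\omega'=0$ and $\nu=0$ is feasible, so $\delta J_{\min}\le\|g\|^2/36$. An increment with $\delta J\le2\delta J_{\min}$ contains $\omega^0$ as its $x^0$-components, and
\[
\|d-(T^m\otimes\Gamma)\omega^0\|\le\|\omega'\|+\|\nu\|\le\sqrt{2\,\delta J}\le\|g\|/3 .
\]
Multiplying by $y^T\otimes I$ gives $\|g-\Gamma\tilde x\|\le\|g\|/3$ for $\tilde x=\mu(z^T\otimes I)\omega^0$.

Suppose that the 4D-Var algorithm has cost $n_0$. Use it for iterative refinement, checking each new residual with one product and discarding unsuccessful calls. Each call succeeds with probability at least $1/2$, so $\mathcal{O}(\log p)$ calls reduce the residual by the factor $p$ with probability at least $0.9$. The overall success probability exceeds $5/6$, and the number of products is $\mathcal{O}((n_0+1)\log p)$. The cited theorem gives $n_0+1=\Omega(\kappa)$, and hence $n_0\ge c_m'N^m$ for large $N$.
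\end{proof}

\end{document}
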